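# THE PRICE OF REPLACING EXPONENTIAL WEIGHTS BY OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) showed that minimum cuts can replace exponential weights over the isotonic functions of a finite poset. Wu (2026) showed that, for general classes, no optimization oracle can do this. We give one oracle-efficient learner for every prior on a finite domain and bound what it pays. Under every log-supermodular prior $\pi$ on functions from $n$ points to $K$ levels, it runs in polynomial time. For a bounded $\eta$-exp-concave loss, its regret over $T$ rounds against each function $f$ is

$$O\Big(\frac{\log^2(nKT)}{\eta}\,\log\frac{e}{\pi(f)}\Big),$$

which is the bound of exponential weights up to two logarithms. No order, graph or bound on the arity of the interactions is assumed. Under an arbitrary prior, a hereditary discrepancy takes the place of the log-partition function, and this dependence cannot be improved in general beyond logarithmic factors. Consequently every totally unimodular binary class is learnable in polynomial time with minimax regret, up to logarithmic factors. The learner computes a correlated Gaussian perturbation by convex programming. The bound for log-supermodular priors rests on a substitute for Dilworth's theorem that holds for every submodular energy.

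## 1 INTRODUCTION

Exponential weights is the standard way to compete with a structured family of predictors. With a prior $\pi$ and an $\eta$-exp-concave loss, its regret against a function $f$ is at most $\eta^{-1}\log(1/\pi(f))$ on every sequence (Cesa-Bianchi & Lugosi, 2006). Its predictions are posterior marginals, which are usually hard to compute. For many priors the posterior mode is easy.

Log-supermodular priors are the main example. They include uniform laws on monotone functions, ferromagnetic Ising models with arbitrary fields, random-cluster measures with $q\ge1$, and total-variation priors on graphs and hypergraphs. Their modes are computed by submodular minimization (Schrijver, 2000). Approximating their marginals is at least as hard as approximately counting independent sets in bipartite graphs (Dyer et al., 2004). The recent algorithm of Liu & Yin (2026) for that problem takes time $\exp(\widetilde O(n^{1/3}))$.

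Anonymous (2026) avoided marginals for uniform priors on lattice-closed classes. That learner puts Gumbel noise on a minimum chain partition, and Dilworth's theorem makes the noise cheap. A general prior has no hard constraints, and so no chains. Optimization alone cannot be the explanation either: Wu (2026) constructed classes of $2^{n^\gamma}$ functions, for any $\gamma\in(0,1)$, on which every learner with polynomially many oracle calls makes $\Omega(\sqrt n)$ mistakes.

> *For which priors can a learner that only computes modes approach the regret of exponential weights, and what does it pay for the others?*

We show that it can for every log-supermodular prior, and that in general it pays at most a hereditary discrepancy, up to logarithmic factors.

### 1.1 Our Results

Write $\pi=e^{-U}/Z$ with $\min U=0$, so that exponential weights pays $U(f)+\log Z$. Our learner pays $\beta U(f)+\Gamma_\pi(\beta)$, times $O(\sqrt{\log(KT)})$ (Theorem 4). Here $\Gamma_\pi(\beta)$ is the expected perturbed maximum under the best Gaussian noise from a convex family. The learner finds that noise itself, using only the oracle.

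For every log-supermodular prior, $\Gamma_\pi(\beta)\le\beta(\log Z+1)$ with $\beta=O(\log^{3/2}(nK))$ (Theorem 1). The main step is a counting lemma: sets of low energy cut the domain into few pieces, unless $Z$ is large (Lemma 1). One consequence is that the $T^{1/3}$ regret of isotonic regression extends to every regularizer that is a Lovász extension (Corollary 2).

For every prior, $\Gamma_\pi$ is at most a hereditary discrepancy of $\pi$, up to logarithmic factors (Theorem 2). For uniform priors, no noise law that is stable under translations does better. For totally unimodular classes, such as bipartite matchings, unit flows and order ideals, the discrepancy is $O(\log n\cdot\log|\mathcal F|)$ (Theorem 3).

We do not obtain constant factors. On isotonic classes, the learner of Anonymous (2026) remains sharper.

### 1.2 Related Work

Follow-the-perturbed-leader (Kalai & Vempala, 2005) is oracle-efficient under separation conditions on the class (Syrgkanis et al., 2016; Dudík et al., 2020; Block & Shetty, 2025). These conditions are incomparable with ours. For a class of VC dimension $d$ on $n$ points, Haghtalab et al. (2022) obtain regret $O(\sqrt T(dn)^{1/4})$, which is polynomial in $n$. The learner of Gatmiry et al. (2024) computes an optimal regularizer, in time exponential in the dimension.

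Prediction on undirected graphs admits efficient mistake bounds in terms of cuts and effective resistances (Cesa-Bianchi et al., 2013), and Herbster et al. (2015) study the Ising prior at zero temperature. Perturbed maximization gives upper bounds on partition functions (Hazan & Jaakkola, 2012; Shpakova & Bach, 2016). These works do not give regret bounds for general log-supermodular priors.

We borrow four ideas.

- The passage from curvature to regret, called Gibbs domination, is from Anonymous (2026).
- The convex program over covariances and its relation to discrepancy are due to Dadush et al. (2018). Nikolov et al. (2013) used related noise for privacy.
- The random splicing in Lemma 1 adapts Razborov's (1992) bound on submodular complexity measures. Complements are unavailable here, so we splice integer-valued functions and then count entropy.
- The passage from few pieces to trees with few crossings follows Chazelle & Welzl (1989).

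## 2 PRELIMINARIES

**Protocol and losses.** The learner knows a set $\mathcal X$ of $n$ points, a horizon $T\ge2$, and levels $z_1,\dots,z_K$, $K\ge2$, in a convex set of predictions. In round $t$ it sees $x_t\in\mathcal X$, predicts $\widehat y_t$, sees $y_t$ and pays $\ell(\widehat y_t,y_t)$. The adversary may adapt to the past, and points may recur. We assume that $e^{-\eta\ell(\cdot,y)}$ is concave and that $0\le\ell(z_j,y)\le\Lambda$. The regret against $f\colon\mathcal X\to[K]$ is

$$R_T(f)=\sum_{t\le T}\big[\ell(\widehat y_t,y_t)-\ell(z_{f(x_t)},y_t)\big].$$

Put $N=nK$ and $L=\log(2N)$. We identify $f$ with the vector in $\{0,1\}^N$ whose entry $(x,j)$ is $\mathbf 1\{f(x)=j\}$. The letters $C$ and $c$ denote positive absolute constants.

**Priors and oracles.** A prior is $\pi=e^{-U}/Z$, with energy $U\colon[K]^{\mathcal X}\to[0,\infty]$ and $\min U=0$. Its support is $\mathcal F$. Given $w\in\mathbb R^N$, the oracle returns a maximizer of $\langle w,f\rangle-U(f)$ and the maximum value. Running time counts oracle calls, arithmetic operations and Gaussian samples.

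The prior is log-supermodular if $U(f\vee f')+U(f\wedge f')\le U(f)+U(f')$ for all $f,f'$. Its support is then a lattice. Given a poset that describes this lattice and an evaluation oracle for $U$, submodular minimization implements our oracle in polynomial time (Schrijver, 2000).

**Definition 1 (Perturbation Cost).** Let $\mathcal S$ be the set of symmetric $N\times N$ matrices $\Sigma\succeq\frac12\mathrm{Id}$ with diagonal entries at most one. For $\Sigma\in\mathcal S$, the noise is $\xi\sim\mathcal N(0,\Sigma^{-1})$. For $\beta>0$ put

$$\Phi_\Sigma(\theta)=\mathbb E\max_{f\in\mathcal F}\big\{\langle\theta+\xi,f\rangle-\beta U(f)\big\},\qquad \Gamma_\pi(\beta)=\min_{\Sigma\in\mathcal S}\Phi_\Sigma(0).$$

**Definition 2 (Hereditary Discrepancy).** With sign vectors extended by zero, put

$$D(\pi)=\max_{S\subseteq[N]}\ \min_{\chi\in\{\pm1\}^S}\ \max_{f,f'\in\mathcal F}\big\{\langle\chi,f-f'\rangle-U(f)-U(f')\big\}.$$

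For the uniform prior on $\mathcal F$ we write $D(\mathcal F)$. This is at most twice the usual hereditary discrepancy of $\mathcal F$.

## 3 THE COST OF A PERTURBATION

This section bounds $\Gamma_\pi$. The proofs are in Appendices A and B.

**Theorem 1 (Log-Supermodular Priors).** *There is an absolute constant $C$ such that, with $\beta=CL^{3/2}$, every log-supermodular prior satisfies*

$$\Gamma_\pi(\beta)\le\beta(\log Z+1).$$

Let $Q=\mathcal X\times[K+1]$, and encode $f$ by the set $I_f=\{(x,j):j\le f(x)\}$. Maxima and minima of functions become unions and intersections. So $U$ becomes a submodular function on the subsets of $Q$, infinite on sets that encode no member of $\mathcal F$. The *atoms* of sets $I_1,\dots,I_k$ are the classes of elements of $Q$ that belong to exactly the same sets.

**Lemma 1 (Few Atoms).** *Under a log-supermodular prior, any $k\ge2$ sets of finite energy have at most*

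$$2+\frac1{\log2}\Big(2\sum_{l\le k}U(I_l)+(k+1)\log Z\Big)$$

*atoms.*

For the uniform law on the ideals of a poset, such a bound follows from Dilworth's theorem. At most $\log_2Z$ chains cover the poset, and $k$ ideals cut each chain into at most $k+1$ pieces. Lemma 1 reaches this conclusion without chains.

*Sketch of Theorem 1.* Add the indicators of the $k$ sets, and then add an independent random bit on each atom. Splicing shows that the level sets of the resulting function still have low energy. They carry one bit of entropy per atom, which gives Lemma 1.

Next, any law on $\mathcal F$ defines a distance on $Q$, the probability that a random set separates two elements. Lemma 1 bounds the packing numbers of this distance. Nets at dyadic scales then give a shallow tree of which the random set cuts few edges, and the tree gives a matrix $\Sigma$. The minimax theorem produces one $\Sigma$ for all laws, and an exponential moment bounds the perturbed maximum.

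**Theorem 2 (Arbitrary Priors).**

*(i) There is an absolute constant $C$ such that every prior satisfies $\Gamma_\pi(CL^3)\le CL^{5/2}(D(\pi)+1)$.*

*(ii) Let $\zeta$ be any random vector in $\mathbb R^N$ with a continuously differentiable density $p$ such that $\|\partial_ep\|_1\le1$ for every coordinate $e$. Then every class $\mathcal F$ satisfies $\mathbb E\max_{f,f'\in\mathcal F}\langle\zeta,f-f'\rangle\ge cD(\mathcal F)/L$.*

The hypothesis of (ii) says that a small shift of one score barely changes the law of the perturbed scores. Among such perturbations, hereditary discrepancy therefore determines the least expected range on each class, up to logarithmic factors.

**Theorem 3 (Totally Unimodular Classes).** *Let $A$ be totally unimodular, let $b$ be integral, and let $\mathcal F=\{f\in\{0,1\}^n:Af\le b\}$ have at least two members. Then $D(\mathcal F)\le C\log(2n)\log|\mathcal F|$.*

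## 4 A POLYNOMIAL-TIME LEARNER

### 4.1 Perturbed Maximizers

Fix $\beta>0$, and put $\kappa=\sqrt{8\log(KT)}$ and $\tau=1/T$. Before play, the learner minimizes $\Phi_\Sigma(0)$ over $\mathcal S$ to within one. This is a convex problem (Lemma 3).

The learner starts from the scores $\theta_1=0$. Let $\mu_x(\theta)$ be the law of the value at $x$ of the maximizer in Definition 1. In round $t$ the learner estimates

$$q_{t,j}=(1-\tau)\mu_{x_t,j}(\theta_t)+\tau/K$$

by sampling, with one oracle call per sample. It predicts the mean level under this estimate. It then lowers each score $\theta_{x_t,j}$ by $(\eta/\kappa)\ell(z_j,y_t)$.

### 4.2 The Regret Bound

**Theorem 4 (Learning from an Oracle).** *For every prior, every $\beta>0$ and every $\delta\in(0,1)$, the learner runs in time polynomial in $N$, $T$ and $1/\delta$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*

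$$R_T(f)\le\frac\kappa\eta\big(\beta U(f)+\Gamma_\pi(\beta)+2\big)+\Lambda.$$

*Sketch.* The diagonal constraint on $\Sigma$ limits how quickly a level probability can grow with its own score. Gaussian tails make this limit fail, in relative terms, only at very small probabilities. The uniform component $\tau/K$ repairs that failure. The curvature of the potential is then at most $\kappa$ times a variance, and Gibbs domination applies (Appendix C).

Substituting Theorems 1 to 3 gives the following. For a uniform prior, $U=0$ on the support and $\beta$ plays no role.

**Corollary 1 (Regret Bounds).** *With probability at least $1-\delta$, every $f\in\mathcal F$ has $R_T(f)\le\Lambda+C\eta^{-1}\sqrt{\log(KT)}\,B(f)$, where:*

| Prior | $B(f)$ | Oracle |
|---|---|---|
| log-supermodular | $L^{3/2}\log(e/\pi(f))$ | submodular minimization |
| arbitrary | $L^3(U(f)+D(\pi)+1)$ | assumed |
| uniform on any class | $L^{5/2}(D(\mathcal F)+1)$ | weighted empirical risk minimization |
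| uniform on a totally unimodular class | $L^{7/2}\log\lvert\mathcal F\rvert$ | linear programming |

For binary classes under squared loss, the last two rows are tight up to logarithmic factors, in different senses.

The third row is tight in the worst case. Fix $\gamma\in(0,1)$ and a learner with polynomially many calls. For large $n$, Wu (2026, Theorem 1.1) gives a class with $|\mathcal F|=2^{\lfloor n^\gamma\rfloor}$ and a realizable sequence of $n$ rounds that forces $c_\gamma\sqrt{n\log|\mathcal F|}$ expected mistakes. After thresholding predictions at $1/2$, each mistake costs at least $1/4$ in squared loss. Random signs give $D(\mathcal F)\le C\sqrt{n\log|\mathcal F|}$, so the regret is $\Omega_\gamma(D(\mathcal F))$.

The fourth row is tight on every class once $T\ge n$. By the Sauer–Shelah lemma, some $\log|\mathcal F|/\log(n+1)$ points are shattered. Random labels force expected regret $1/4$ on each of them.

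**Corollary 2 (Submodular Regularizers).** *Let $g\colon2^{\mathcal X}\to[0,\infty]$ be submodular with minimum zero, given as in Section 2. For $h\colon\mathcal X\to[0,1]$ put*

$$G(h)=1+\log\sum_{S\subseteq\mathcal X}e^{-g(S)}+\int_0^1g(\{h\ge s\})\,ds.$$

*For squared loss with labels in $[0,1]$, a polynomial-time learner has, with probability at least $1-\delta$, regret at most $C\log^2(nT)\,G(h)^{2/3}T^{1/3}$ against every $h$.*

Isotonic regression is the case where $g$ is zero on filters and infinite elsewhere. Cut functions of graphs and hypergraphs give total variation, and directed cuts give nearly isotonic regression.

## 5 DISCUSSION

The chain partition behind efficient isotonic regression is one instance of a cheap perturbation. Such a perturbation exists whenever hereditary discrepancy is small, and a learner can find it without knowing the structure responsible. For log-supermodular priors it exists because functions of low energy can be recombined into many others of low energy.

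We leave open whether the logarithmic factor for log-supermodular priors can be made constant. Our results also do not approximate posterior marginals.

## A LOG-SUPERMODULAR PRIORS

This part proves Lemma 1, derives a quadratic bound from it, and then proves Theorem 1.

Let $g$ be a submodular set function with values in $[0,\infty]$. For a vector $v$ with entries in $\{0,\dots,m\}$, put $c_m(v)=\sum_{l=1}^mg(\{v\ge l\})$. Then

$$c_m(v\vee v')+c_m(v\wedge v')\le c_m(v)+c_m(v'),\qquad c_{m+1}(v+\mathbf 1_I)\le c_m(v)+g(I).\tag{1}$$

The first inequality holds level by level. For the second, assume the right side is finite and put $A_l=\{v\ge l\}$. Level set $l$ of $v+\mathbf 1_I$ is $A_l\cup(A_{l-1}\cap I)$. For $l\le m$, submodularity bounds its cost by $g(A_l)+g(A_{l-1}\cap I)-g(A_l\cap I)$. Level set $m+1$ is $A_m\cap I$, so the sum telescopes.

**Proof of Lemma 1.** Put $S=\sum_lU(I_l)$, $I^-=\bigcap_lI_l$ and $I^+=\bigcup_lI_l$. These two sets are the extreme level sets of $\sum_l\mathbf 1_{I_l}$. So (1) and $U\ge0$ give $U(I^-)+U(I^+)\le S$.

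At most two atoms lie outside $V=I^+\setminus I^-$. Let $M$ be the number inside, and assume $M\ge1$. We work on $V$ with $g(A)=U(I^-\cup A)$ and $J_l=I_l\cap V$. Thus $g(J_l)=U(I_l)$.

For $0\le t\le k$, let $s_t=\sum_{l\le t}\mathbf 1_{J_l}$. Let $\omega_t\in\{0,1\}^V$ assign an independent fair bit to each atom of $J_1,\dots,J_t$. We claim that

$$\mathbb E\,c_{t+1}(s_t+\omega_t)\le S+\sum_{l\le t}g(J_l).\tag{2}$$

At $t=0$ the left side is $(g(\emptyset)+g(V))/2\le S$.

For the step from $t$ to $t+1$, put $J=J_{t+1}$ and take independent copies $\omega,\omega'$ of $\omega_t$. Let $\sigma$ equal $\omega$ on $J$ and $\omega'$ off $J$, and let $\sigma'$ be the opposite splice. Each of $\sigma$ and $\sigma'$ has the law of $\omega_{t+1}$. Put

$$a=s_t+\omega+2\cdot\mathbf 1_J,\qquad b=s_t+\omega'+\mathbf 1_V.$$

Then $a\ge b$ on $J$ and $a\le b$ off $J$. Hence

$$a\vee b=s_{t+1}+\sigma+\mathbf 1_V,\qquad a\wedge b=s_{t+1}+\sigma'.$$

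The second inequality of (1), used twice, gives the first line below. Listing level sets gives the other three:

$$\begin{aligned}
c_{t+3}(a)&\le c_{t+1}(s_t+\omega)+2g(J),\\
c_{t+3}(b)&=c_{t+1}(s_t+\omega')+g(V)+g(\emptyset),\\
c_{t+3}(a\vee b)&=c_{t+2}(s_{t+1}+\sigma)+g(V),\\
c_{t+3}(a\wedge b)&=c_{t+2}(s_{t+1}+\sigma')+g(\emptyset).
\end{aligned}$$

Apply the first inequality of (1) to $a$ and $b$. The finite terms $g(V)$ and $g(\emptyset)$ cancel. Taking expectations and dividing by two proves (2).

Now put $A_l=I^-\cup\{s_k+\omega_k\ge l\}$ for $1\le l\le k+1$. This random tuple determines $\omega_k$, so its entropy is $M\log2$. By (2), its expected total energy is at most $2S$. Its relative entropy with respect to $\pi^{\otimes(k+1)}$ is nonnegative, which gives $M\log2\le2S+(k+1)\log Z$. ∎

**Lemma 2 (Quadratic Bound).** *For every log-supermodular prior there is $\Sigma\in\mathcal S$ such that*

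$$f^\top\Sigma^{-1}f\le CL^3\big(U(f)+\log Z+1\big)\qquad\text{for every }f\in\mathcal F.$$

**Proof.** The set $\mathcal S$ is compact and convex, and $f^\top\Sigma^{-1}f$ is convex in $\Sigma$. By the minimax theorem, it suffices to fix a law $\nu$ on $\mathcal F$ and find $\Sigma$ that satisfies the inequality in expectation under $\nu$. Put $H=\mathbb E_\nu U+\log Z+1$. For $q,q'\in Q$, let $d(q,q')$ be the probability that $I_f$ contains exactly one of them. This is a pseudometric, and $|Q|\le2N$.

*Packing.* Let $0<\rho\le1$, and let the elements of $R\subseteq Q$ have pairwise distances above $\rho$. Draw $k=\lceil2L/\rho\rceil$ independent sets from $\nu$. The probability that two elements of $R$ share an atom is at most $\frac12(2N)^2e^{-\rho k}\le\frac12$. So the expected number of atoms is at least $|R|/2$, and Lemma 1 gives

$$|R|\le CLH/\rho.\tag{3}$$

*The tree.* Let $m=\lceil\log_2(2N)\rceil+1$. Let $R_0$ be a single element and let $R_m=Q$. For $0<i<m$, let $R_i$ be a maximal set with pairwise distances above $2^{-i}$. For $1\le i\le m$, each $q\in R_i$ has a parent $p_i(q)\in R_{i-1}$ within distance $2^{1-i}$. Define a vector $\varphi(f)$ by

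$$\varphi_{i,q}(f)=\mathbf 1\{q\in I_f\}-\mathbf 1\{p_i(q)\in I_f\}.$$

We have $|R_m|2^{1-m}\le1$, so (3) gives

$$\mathbb E_\nu\|\varphi(f)\|_2^2\le\sum_{i=1}^m|R_i|\,2^{1-i}\le CL^2H.$$

*The matrix.* The entry $(x,j)$ of $f$ equals $\mathbf 1\{(x,j)\in I_f\}-\mathbf 1\{(x,j+1)\in I_f\}$. Expand both indicators along their paths to $R_0$. The terms for the root cancel. This writes $f=W\varphi(f)$, where the matrix $W$ does not depend on $f$ and each row has at most $2m$ nonzero entries, all $\pm1$. Hence

$$\Sigma=\tfrac12\mathrm{Id}+\tfrac1{4m}WW^\top$$

belongs to $\mathcal S$. Since $WW^\top\preceq4m\Sigma$, we have $W^\top\Sigma^{-1}W\preceq4m\,\mathrm{Id}$. Therefore $\mathbb E_\nu f^\top\Sigma^{-1}f\le4m\,\mathbb E_\nu\|\varphi(f)\|_2^2\le CL^3H$. ∎

**Proof of Theorem 1.** Take $\Sigma$ from Lemma 2, write the coefficient there as $b^2=CL^3$, and put $\beta=2b$. The variable $\langle\xi,f\rangle$ is centered Gaussian with variance $f^\top\Sigma^{-1}f$. Bounding a maximum by a sum and using Jensen's inequality,

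$$\Phi_\Sigma(0)\le b\log\sum_{f\in\mathcal F}\exp\Big(\frac{f^\top\Sigma^{-1}f}{2b^2}-2U(f)\Big)\le b\Big(\frac{\log Z+1}2+\log\sum_{f\in\mathcal F}e^{-3U(f)/2}\Big).$$

The last sum is at most $Z$, because $U\ge0$. So $\Phi_\Sigma(0)\le\beta(\log Z+1)$. ∎

## B DISCREPANCY

This part proves Theorems 2 and 3. For a norm on $\mathbb R^N$ with unit ball $\mathcal B$, put

$$\mathrm{hd}=\max_S\min_{\chi\in\{\pm1\}^S}\|\chi\|,\qquad \mathrm{vl}=\max_{S\ne\emptyset}\ \mathrm{vol}_{|S|}(\mathcal B\cap\mathbb R^S)^{-1/|S|}.$$

We use two theorems of Dadush et al. (2018).

**(a)** $\mathrm{hd}\le CL\cdot\mathrm{vl}$.

**(b)** Some positive definite $\Sigma_0$ with diagonal at most one satisfies $\mathbb E\|\xi_0\|\le CL^{5/2}\,\mathrm{hd}$ for $\xi_0\sim\mathcal N(0,\Sigma_0^{-1})$.

Both extend to seminorms by adding a vanishing multiple of the Euclidean norm, with an arbitrarily small additive error in (b). The matrix $\Sigma=(\Sigma_0+\mathrm{Id})/2$ lies in $\mathcal S$ and satisfies $\Sigma^{-1}\preceq2\Sigma_0^{-1}$. The mean of a convex function of a centered Gaussian is monotone in the covariance. So (b) holds with a matrix in $\mathcal S$.

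**Proof of Theorem 2.** (i) Put $r=D(\pi)+1$. Let $\mathcal K$ be the set of means of laws on $\mathcal F$ with expected energy at most $r$, and put $\|w\|=\max_{z,z'\in\mathcal K}\langle w,z-z'\rangle$. Averaging in Definition 2 gives $\mathrm{hd}\le D(\pi)+2r\le3r$. By (b), some $\Sigma\in\mathcal S$ has $\mathbb E\|\xi\|\le CL^{5/2}r$.

Let $U(f_0)=0$. For $f\in\mathcal F$, both $f_0$ and $f_0+\frac r{r+U(f)}(f-f_0)$ lie in $\mathcal K$. Hence

$$\langle\xi,f-f_0\rangle\le\|\xi\|\,(1+U(f)/r).$$

The variable $Y=\max_f\{\langle\xi,f-f_0\rangle-\beta U(f)\}$ has mean $\Phi_\Sigma(0)$. It is at most $\|\xi\|$ whenever $\|\xi\|\le\beta r$.

A seminorm of a centered Gaussian exceeds $s$ times its mean with probability at most $2e^{-cs^2}$. So for $\beta=CL^3$ with $C$ large, $\|\xi\|>\beta r$ has probability at most $N^{-2}$. Always $Y\le\|\xi\|_1$, and $\mathbb E\|\xi\|_1^2\le2N^2$. By Cauchy–Schwarz, $\mathbb EY\le\mathbb E\|\xi\|+\sqrt2$, which proves (i).

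(ii) Let $\|w\|=\max_{f,f'}\langle w,f-f'\rangle$, so that $\mathrm{hd}=D(\mathcal F)$. We may assume $\mathrm{vl}>0$. Let $S$ attain it, and put $m=|S|$.

Each slice of $\{\|w\|\le s\}$ parallel to $\mathbb R^S$ lies in a translate of $2s(\mathcal B\cap\mathbb R^S)$. Its volume is therefore at most $(2s/\mathrm{vl})^m$. On almost every slice, the Gagliardo–Nirenberg inequality gives $\|p\|_{m/(m-1)}\le\frac1m\sum_{e\in S}\|\partial_ep\|_1$.

Apply Hölder's inequality on each slice and integrate over the slices. This gives $\mathbb P(\|\zeta\|\le s)\le2s/\mathrm{vl}$. Taking $s=\mathrm{vl}/4$ shows that $\mathbb E\|\zeta\|\ge\mathrm{vl}/8$, and (a) finishes the proof. ∎

**Proof of Theorem 3.** We may compute the discrepancy in the $n$ binary coordinates. Indeed, if $S$ contains both entries of a point, equal signs cancel them in every difference $f-f'$.

By total unimodularity, $P=\{z\in[0,1]^n:Az\le b\}$ is the convex hull of $\mathcal F$. For $z\in P$ and an integer $k\ge1$, the polytope $\{v\in kP:\lfloor kz\rfloor\le v\le\lceil kz\rceil\}$ is nonempty and integral. Every integer point of $kP$ is a sum of $k$ members of $\mathcal F$ (Baum & Trotter, 1978). So $P-P$ is covered by $|\mathcal F|^{2k}$ cubes of side $4/k$.

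Let $h=\log|\mathcal F|$, and let $P_S$ be the projection of $P-P$ onto a set $S$ of $m$ coordinates. If $m\ge h$, the choice $k=\lceil m/h\rceil$ gives $\mathrm{vol}(P_S)^{1/m}\le4e^4h/m$. If $m<h$, the same bound follows from $P_S\subseteq[-1,1]^m$.

For the seminorm $\max_{f,f'}\langle w,f-f'\rangle$, the section $\mathcal B\cap\mathbb R^S$ is the polar of $P_S$. It has infinite volume if $P_S$ is degenerate. Otherwise the inequality of Bourgain & Milman (1987) states that $(\mathrm{vol}(P_S)\,\mathrm{vol}(P_S^\circ))^{1/m}\ge c/m$. Hence $\mathrm{vl}\le Ch$, and (a) applies. ∎

## C THE LEARNER

This part proves Theorem 4 and Corollary 2.

**Lemma 3 (Computing the Noise).** *In time polynomial in $N$ and $1/\delta$, one can find $\Sigma\in\mathcal S$ such that $\Phi_\Sigma(0)\le\Gamma_\pi(\beta)+1$ with probability at least $1-\delta/2$.*

**Proof.** Put $\psi(w)=\max_f\{\langle w,f\rangle-\beta U(f)\}$. This function is convex, satisfies $|\psi(w)|\le\|w\|_1$, and is evaluated by one oracle call.

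We first show that $\Sigma\mapsto\mathbb E\psi(\xi)$ is convex. Given $\Sigma_0,\Sigma_1\in\mathcal S$, choose an invertible $M$ such that both $D_i=M^\top\Sigma_iM$ are diagonal. For one standard Gaussian vector $v$, put $\xi_i=MD_i^{-1/2}v$, which has covariance $\Sigma_i^{-1}$. The noise for the midpoint is $\bar\xi=M((D_0+D_1)/2)^{-1/2}v$. Since $s\mapsto s^{-1/2}$ is convex, the covariance of $(\xi_0+\xi_1)/2$ dominates that of $\bar\xi$. Hence

$$\mathbb E\psi(\bar\xi)\le\mathbb E\psi\big(\tfrac{\xi_0+\xi_1}2\big)\le\tfrac12\big(\mathbb E\psi(\xi_0)+\mathbb E\psi(\xi_1)\big).$$

Differentiating the Gaussian density shows that $\frac12\psi(\xi)(\Sigma^{-1}-\xi\xi^\top)$ is an unbiased estimate of the gradient. Its second moment is polynomial in $N$, because $\Sigma^{-1}\preceq2\,\mathrm{Id}$. The set $\mathcal S$ has Frobenius diameter at most $2N$, and projecting onto it is a semidefinite program. So polynomially many steps of projected stochastic gradient descent give expected error at most $\delta/2$. Markov's inequality finishes the proof. ∎

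Fix this $\Sigma$, write $\Phi=\Phi_\Sigma$, and put

$$\Upsilon(\theta)=(1-\tau)\Phi(\theta)+\frac\tau K\sum_{x,j}\theta_{x,j}.$$

Write $\theta+_xa$ for $\theta$ with $a\in\mathbb R^K$ added to the scores at $x$.

We use Theorem 6 of Anonymous (2026) in the following form. Suppose a smooth $F\colon\mathbb R^K\to\mathbb R$ has its gradient in the probability simplex, and that $a^\top\nabla^2F\,a\le\kappa\operatorname{Var}_{\nabla F}(a)$ at every point and for every $a$. Then $F(a)-F(0)\le\kappa^{-1}\log\sum_j\partial_jF(0)e^{\kappa a_j}$.

**Lemma 4 (Gibbs Domination).** *For all $\theta$, $x$ and $a$, with $q_j=(1-\tau)\mu_{x,j}(\theta)+\tau/K$,*

$$\Upsilon(\theta+_xa)-\Upsilon(\theta)\le\frac1\kappa\log\sum_jq_je^{\kappa a_j}.$$

**Proof.** The function $\Phi$ is a Gaussian convolution, so it is smooth. The maximizer $f^*$ is almost surely unique, so the gradient of $\Phi$ in the scores at $x$ is $\mu_x(\theta)$. That of $\Upsilon$ is $q$.

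Let $H$ be the Hessian of $\Upsilon$ in these scores. Its rows sum to zero, because $q$ sums to one. Its off-diagonal entries are nonpositive, because raising one level's score cannot make another level more likely.

Differentiating the density gives

$$\frac{\partial\mu_{x,j}}{\partial\theta_{x,j}}=\mathbb E\big[\mathbf 1\{f^*(x)=j\}\,Y\big],\qquad Y=(\Sigma\xi)_{x,j}.$$

Here $Y$ is centered Gaussian, and its variance is a diagonal entry of $\Sigma$, so at most one. Put $u=\kappa/2=\sqrt{2\log(KT)}\ge1$. The derivative is at most

$$u\mu_{x,j}+\mathbb E(Y-u)_+\le u\mu_{x,j}+e^{-u^2/2}=u\mu_{x,j}+\tau/K.$$

Hence $H_{jj}\le uq_j$. With $\bar a=\sum_jq_ja_j$,

$$a^\top Ha=\frac12\sum_{i\ne j}(-H_{ij})(a_i-a_j)^2\le2\sum_jH_{jj}(a_j-\bar a)^2\le\kappa\operatorname{Var}_q(a).$$

This holds at every $\theta$, so the cited criterion applies. ∎

**Proof of Theorem 4.** Put $m_t=-\eta^{-1}\log\sum_jq_{t,j}e^{-\eta\ell(z_j,y_t)}$. Lemma 4, applied to the learner's update, gives $m_t\le(\kappa/\eta)(\Upsilon(\theta_t)-\Upsilon(\theta_{t+1}))$.

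The noise is centered, so $\Phi(\theta)\ge\langle\theta,f\rangle-\beta U(f)$ for every $f\in\mathcal F$. In particular $\Phi(0)\ge0$. Also $\sum_{x,j}(\theta_{T+1})_{x,j}\ge-(\eta/\kappa)KT\Lambda$. Summing over the rounds and using $\tau T=1$ gives

$$\sum_{t\le T}m_t\le\sum_{t\le T}\ell(z_{f(x_t)},y_t)+\frac\kappa\eta\big(\Phi(0)+\beta U(f)\big)+\Lambda.$$

In each round, estimate $\mu_{x_t}(\theta_t)$ from $\lceil K^2T^4\log(4KT/\delta)\rceil$ fresh samples. Apply Hoeffding's inequality conditionally on the past. With probability at least $1-\delta/2$, every estimated entry in every round is within $\tau^2/K$ of its true value. Since $q_{t,j}\ge\tau/K$, the estimate of $q_t$ then satisfies $\widehat q_{t,j}\ge(1-\tau)q_{t,j}$.

Exp-concavity now gives $\ell(\widehat y_t,y_t)\le m_t-\eta^{-1}\log(1-\tau)$. The extra terms sum to at most $2/\eta\le\kappa/\eta$. Lemma 3 completes the proof. ∎

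**Proof of Corollary 2.** For $1\le k\le T$, use the levels $0,1/k,\dots,1$. Give $F\colon\mathcal X\to\{0,\dots,k\}$ the energy $U(F)=\sum_{j=1}^kg(\{F\ge j\})$. This energy is submodular with minimum zero, and $\log Z\le k\log\sum_Se^{-g(S)}$.

Round $h$ to $F=\lfloor kh+\upsilon\rfloor$, with one uniform $\upsilon\in[0,1)$ for all points. The expected energy is $k\int_0^1g(\{h\ge s\})\,ds$. The rounding $F/k$ is unbiased with variance at most $1/(4k^2)$, so the expected extra loss is at most $T/(4k^2)$. Averaging the first row of Corollary 1 over $\upsilon$ bounds the regret against $h$ by

$$C\log^2(nT)\,k\,G(h)+\frac T{4k^2}.$$

Run these $T$ learners, each with confidence $\delta/T$. Combining them by exponential weights costs $2\log T$. If $G(h)\le T$, choose $k=\lceil(T/G(h))^{1/3}\rceil$. Otherwise the regret is at most $T\le G(h)^{2/3}T^{1/3}$. ∎
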